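# How often must the residual increase? Sharp bounds for derivative-free methods for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free methods for a monotone equation $F(x)=0$ often judge a step by whether it reduces the residual $\|F\|$. We determine how often a fast method must fail this test. Let $F$ be monotone and $L$-Lipschitz, with a zero within distance $R$ of the starting point, and put $\kappa=LR/\varepsilon$. We consider deterministic methods, in unrestricted dimension, that know $L$ and $R$ and evaluate $F$ only at their iterates and at extragradient trial points. If the residual of the iterates may increase at most $U$ times, with $U$ fixed, the optimal worst-case number of evaluations needed to reach $\|F\|\le\varepsilon$ has order $\kappa^{p_U}$, where $p_U=2^{U+1}/(2^{U+1}-1)$. The optimal order $\kappa$ can be reached with $(1+o(1))\log_2\log_2\kappa$ increases, and not with fewer. The upper bounds come from rare restarts near a running average. The same restarts give complexity $O(1/\varepsilon)$ to the hyperplane projection method with any sufficient descent direction of length $O(\|F\|)$.

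**Keywords:** Nonlinear monotone equations, Projection method, Residual descent, Restart, Oracle complexity

**AMS Subject Classification:** 47H05, 65H10, 65K05, 90C56, 90C60

## Introduction

We study the system

$$F(x)=0, \tag{1}$$

for an $L$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ that is monotone, meaning that $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. An important subclass consists of the *cocoercive* maps, for which

$$(F(x)-F(y))^T(x-y)\ge \tfrac1L\|F(x)-F(y)\|^2 . \tag{2}$$

The proximal point and Douglas–Rachford iterations, for instance, have the form $x\mapsto x-F(x)$, where $F$ satisfies (2) with $L=1$. We seek a point with $\|F\|\le\varepsilon$, given a starting point $x_0$ within distance $R$ of a solution, and we write $\kappa=LR/\varepsilon$.

Many methods for large systems (1) descend from the projection method of Solodov and Svaiter [1]. They choose a direction $d_k$ and a trial point $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\dots$ to satisfy

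$$-F(z_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2. \tag{3}$$

Here $\bar\alpha,\sigma>0$ and $0<\rho<1$. The next iterate is

$$x_{k+1}=x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k). \tag{4}$$

Koorapetse and Kaelo [2] use $d_0=-F_0$ and

$$d_k=-\lambda_kF_k+\frac{(F_k^Ty_{k-1})d_{k-1}-(F_k^Td_{k-1})y_{k-1}}{\max\{\mu_kd_{k-1}^Ty_{k-1},\,-\eta F_{k-1}^Td_{k-1}+\mu_k\|d_{k-1}\|\|y_{k-1}\|\}}, \tag{5}$$

where $F_k=F(x_k)$, $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=F_k-F_{k-1}+rs_{k-1}$, $\lambda_k=s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$, $\mu_k>1/\lambda_k$, $\eta>0$ and $0<r<1$. Their method accepts $x_{k+1}=z_k$ whenever

$$\|F(z_k)\|\le\|F(x_k)\|, \tag{6}$$

and keeps (4) as a correction for the remaining iterations. This rule does not guarantee convergence (see Example 1). It does, however, raise a basic question: how many iterations that increase the residual does a fast method need?

Two extremes are known. The extragradient method [3] never increases the residual and needs $O(\kappa^2)$ evaluations [4], an order that is sharp for that method [5]. Anchored and dual-anchored methods need $O(\kappa)$ evaluations [6–8], which is optimal [7, 9]. They modify every step, and their analyses do not limit the number of increases. Safeguarded acceleration of the proximal point method is studied in [10]. We know of no earlier result that gives the complexity of (1) as a function of the number of increases.

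Some restriction on auxiliary evaluations is needed, since otherwise any method could hide its increases by reporting the best point found so far. We use the following model.

**Definition 1** A *method* is a deterministic rule that chooses each evaluation point from $n,x_0,L,R,\varepsilon$ and the earlier values of $F$. It declares each point to be an *iterate* or a *probe*. The first point is the iterate $x_0$, and later iterates are arbitrary. A probe must have the form $x-\alpha F(x)$, where $x$ is the latest iterate and $0\le\alpha\le1/L$. An *ascent* is an iterate whose residual exceeds that of the preceding iterate.

Let $N_U(\kappa)$ be the least number of evaluations within which some method is guaranteed to evaluate a point with $\|F\|\le\varepsilon$ while making at most $U$ ascents. The guarantee must hold for every $n$ and every monotone $L$-Lipschitz $F$ with a zero within distance $R$ of $x_0$. We prove that, for each fixed $U$,

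$$N_U(\kappa)=\Theta(\kappa^{p_U}),\qquad p_U=\frac{2^{U+1}}{2^{U+1}-1}.$$

| Ascents allowed | $0$ | $1$ | $2$ | $3$ | $\lceil\log_2\log_2\kappa\rceil$ |
|---|---|---|---|---|---|
| Order of $N_U(\kappa)$ | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{8/7}$ | $\kappa^{16/15}$ | $\kappa$ |

The number of ascents in the last column is necessary, up to an additive term $O(\log\log\log\kappa)$. The same results hold for cocoercive maps with probes forbidden, so that every evaluation is monitored. The lower bounds make no assumption on memory or on the form of the iterates. The upper bound also extends to the iteration (3)–(4) with directions such as (5): with $O(\log\log(1/\varepsilon))$ restarts it needs $O(1/\varepsilon)$ evaluations.

The restart scheme is described in the "Algorithm" section and analysed in the "Convergence analysis" section. The "Lower bound" section proves that it is optimal, and the "Conclusion" section records what remains open.

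## Algorithm

We first explain why our scheme does not use the acceptance rule (6). Accepted steps are not projections, so the argument of [1] does not cover them, and Theorem 1 of [2] fails for some admissible parameters.

**Example 1** Identify $\mathbb R^2$ with $\mathbb C$. Let $F(x)=(\frac12+i)x$, which is strongly monotone, and let $x_0\ne0$. Take $r=\frac12$, $\bar\alpha=\eta=\frac{32}{85}$, any $\sigma\in(0,1)$, and

$$\mu_k=\big(4-\|F_{k-1}\|^2/\|d_{k-1}\|^2\big)/\sqrt2 .$$

The first trial point has $F(z_0)=\frac{69-32i}{85}F_0$, and it passes (3) and (6).

Suppose that $s_{k-1}=\bar\alpha d_{k-1}$ and $F_{k-1}^Td_{k-1}=-\|F_{k-1}\|^2$. Then $y_{k-1}=(1+i)s_{k-1}$, $\lambda_k=1$ and $\mu_k\ge3/\sqrt2>1/\lambda_k$. The denominator in (5) equals $4\bar\alpha\|d_{k-1}\|^2$, so $d_k=-(1+\frac i4)F_k$. For $\alpha_k=\bar\alpha$ we obtain

$$F(z_k)=\tfrac{77-36i}{85}F_k,\qquad -F(z_k)^Td_k=\tfrac45\|F_k\|^2,\qquad \bar\alpha\|d_k\|^2=\tfrac25\|F_k\|^2 .$$

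Since $77^2+36^2=85^2$, both tests are passed again. By induction, $\|F_k\|=\|F_1\|>0$ for all $k\ge1$.

Our scheme instead leaves a convergent base method unchanged, apart from a few restarts. It draws on the following earlier ideas.

- Restarting at an average is known to accelerate primal–dual methods under sharpness or error bound conditions [11, 12]. We assume no such condition.
- Averages of points in the graph of a monotone operator are controlled by the transportation formula [13], as in the ergodic analysis of Monteiro and Svaiter [14].
- Our vector $v$ corresponds to the auxiliary variable of the dual-anchor method of Yoon, Kim, Suh and Ryu [8]. Their dynamics arise if the averaging window shrinks continuously. We shrink it only a few times, on a doubly exponential schedule of the kind used for batched bandits [15].

**Assumption 1** *The map $F$ is monotone and $L$-Lipschitz, and $F(x^*)=0$ for some $x^*$ with $\|x_0-x^*\|\le R$.*

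**Assumption 2** *There are constants $\tau>0$ and $M\ge1$, and a set $\mathcal G\subset\mathbb R^n\times\mathbb R^n$ that contains $(x^*,0)$ and satisfies $(g-\tilde g)^T(z-\tilde z)\ge0$ for all $(z,g),(\tilde z,\tilde g)\in\mathcal G$. A base step, called at a point $x$, returns $(z,g)\in\mathcal G$ and a number $t$ such that*

$$\tau\le t\le M\tau,\qquad \|x-z\|\le M\tau\|g\|,\qquad g^T(x-z)\ge\tfrac34t\|g\|^2. \tag{7}$$

The base method moves from $x$ to $x-tg$. We consider three base steps.

- **(E)** The extragradient step: $t=1/(5L)$, $z=x-tF(x)$ and $g=F(z)$.
- **(C)** The forward step, for cocoercive $F$: $t=1/L$, $g=F(x)$ and $z=x-tg$.
- **(P)** The projection step: $z=x+\alpha d$ is found by (3), $g=F(z)$ and $t=g^T(x-z)/\|g\|^2$. The direction may depend on the past, but must satisfy $F(x)^Td\le-c_1\|F(x)\|^2$ and $\|d\|\le c_2\|F(x)\|$ for fixed $c_2\ge c_1>0$. If $F(x)=0$, the step returns $(x,0)$ and $t=\tau$.

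The direction (5), reset to $-F(x)$ after each restart, is admissible in (P) with $c_1=r$ and $c_2=\max\{1,3(L+r)\}$. This follows from Lemmas 2 and 3 of [2], whose proofs do not involve (6).

Given an integer $U\ge0$, define

$$a=\frac{\varepsilon}{8M},\qquad K=\max\Big\{2,\frac{32R}{\tau\varepsilon}\Big\},\qquad Z=K^{1/(2^{U+1}-1)},$$

$$m_j=M\tau\max\{1,\,4^{-j}KZ^{1-2^j}\},\qquad \eta_j=2^{-j-2}a^2 .$$

**Algorithm 1** Base method with averaging restarts

1. Set $x=x_0$, $v=0$, $Q=a^2/2$ and $j=0$.
2. While $j<U$, $m_j>M\tau$ and $m_j(Q-\|v\|^2)\le\eta_jm_{j+1}$, *restart*:
$$x\leftarrow x+(m_j-m_{j+1})v,\qquad Q\leftarrow\|v\|^2+\eta_j,\qquad j\leftarrow j+1 .$$
3. Call the base step at $x$ to obtain $z,g,t$. If $\|g\|\le\varepsilon$, stop.
4. Put $\beta=t/m_j$ and update, in this order,
$$x\leftarrow x-tg,\qquad Q\leftarrow(1-\beta)(Q+\beta\|v\|^2)-\tfrac14\beta^2\|g\|^2,\qquad v\leftarrow(1-\beta)v+\beta g .$$
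Go to Step 2.

The point $\bar x=x+m_jv$ is a moving average of the iterates, since Step 4 replaces it by $(1-\beta)\bar x+\beta x$. A restart moves $x$ to $\bar x+(m_{j+1}/m_j)(x-\bar x)$. The scheme stores one additional vector and needs no additional evaluations.

## Convergence analysis

We first check the base steps and then bound the number of iterations.

**Lemma 1** *Under Assumption 1, steps* (E) *and* (P) *satisfy Assumption 2, and so does* (C) *if* (2) *holds. For* (E) *and* (C) *we also have $\|F(x-tg)\|\le\|F(x)\|$.*

*Proof* Write $x^+=x-tg$. For (E), let $\mathcal G$ be the graph of $F$. From $\|g-F(x)\|\le\frac15\|F(x)\|$ we get $\|F(x)\|\le\frac54\|g\|$ and $\|g-F(x)\|\le\frac14\|g\|$. Thus (7) holds with $\tau=1/(5L)$ and $M=\frac54$.

The residual inequality for (E) is known [4], and we recall its proof. Monotonicity gives $(F(x^+)-F(x))^Tg\le0$, and Lipschitz continuity gives $\|F(x^+)-g\|\le\|F(x)-g\|$. Therefore

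$$\|F(x^+)\|^2-\|F(x)\|^2=\|F(x^+)-g\|^2-\|F(x)-g\|^2+2(F(x^+)-F(x))^Tg\le0 .$$

For (C), take $\mathcal G=\{(y-F(y)/L,\,F(y)):y\in\mathbb R^n\}$, which is monotone by (2). Then (7) holds with $\tau=1/L$ and $M=1$. Applying (2) to $x^+$ and $x$ gives $\|F(x^+)\|^2\le F(x^+)^TF(x)$, and the residual inequality follows.

For (P), let $\mathcal G$ be the graph of $F$ and suppose $F(x)\neq0$. Since $-F(x+\alpha d)^Td\ge(c_1/c_2^2-L\alpha)\|d\|^2$, the line search ends after a bounded number of trials, with

$$\alpha\ge\alpha_{\min}=\min\Big\{\bar\alpha,\frac{\rho c_1}{(L+\sigma)c_2^2}\Big\}.$$

By (3), $g^T(x-z)\ge\sigma\|x-z\|^2$. Hence $\|x-z\|\le\|g\|/\sigma$ and $t\le1/\sigma$. Since $\|d\|\ge c_1\|F(x)\|$, we also have $\|g\|\le(L+1/(c_1\alpha_{\min}))\|x-z\|$. So (7) holds with $\tau=\sigma(L+1/(c_1\alpha_{\min}))^{-2}$ and $M=1/(\sigma\tau)$. □

Call $(x,v,Q,m)$ *certified* if there are finitely many $(z_l,g_l)\in\mathcal G$ and weights $\pi_l\ge0$ with sum one such that $v=\sum_l\pi_lg_l$ and

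$$S+a\|e\|\le\frac m2\big(Q+\|v\|^2\big),\quad\text{where}\quad S=\sum_l\pi_lg_l^T(z_l-x),\quad e=x+mv-\sum_l\pi_lz_l. \tag{8}$$

**Lemma 2** *If $(x,v,Q,m)$ is certified and $\|v\|\le a$, then $\|v\|^2\le Q$.*

*Proof* Since $\sum_l\pi_lz_l-x=mv-e$, monotonicity gives

$$S-v^T(mv-e)=\frac12\sum_{k,l}\pi_k\pi_l(g_k-g_l)^T(z_k-z_l)\ge0 .$$

Thus $S+a\|e\|\ge m\|v\|^2$, and (8) gives the claim. □

**Lemma 3** *Under Assumptions 1 and 2, the state $(x,v,Q,m_j)$ of Algorithm 1 is always certified, and*

$$\|v\|^2\le Q\le(1-2^{-j-1})a^2. \tag{9}$$

*Each execution of Step 4 lowers $Q$ by at least $\beta(Q-\|v\|^2)+\frac14\beta^2\|g\|^2$.*

*Proof* We use induction. Initially, give weight one to $(x^*,0)$. Then $S=0$ and $\|e\|\le R$, so (8) holds because $m_0\ge4R/a$.

At a restart, keep the weights. Then $e$ is unchanged and $S$ decreases by $(m_j-m_{j+1})\|v\|^2$. By the test in Step 2, the new value of $S+a\|e\|$ is at most

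$$\frac{m_j}2(Q-\|v\|^2)+m_{j+1}\|v\|^2\le\frac{m_{j+1}}2\big(\eta_j+2\|v\|^2\big).$$

This is (8) for the new state. Since $Q$ increases by at most $\eta_j$, (9) is preserved.

Now consider Step 4 and write $m=m_j$. Let $\beta$ range over $[0,t/m]\subset[0,1]$, and let $x_\beta,Q_\beta,v_\beta$ be the result of Step 4 with $\beta m$ in place of $t$. Since $\|g\|>8Ma$, (7) gives

$$g^T(z-x)+a\|x-z\|\le-\tfrac58t\|g\|^2\le-\tfrac58\beta m\|g\|^2. \tag{10}$$

Multiply the old weights by $1-\beta$ and give weight $\beta$ to $(z,g)$. The quantities in (8) become

$$e_\beta=(1-\beta)e+\beta(x-z),\qquad S_\beta=(1-\beta)(S+\beta m\,v^Tg)+\beta\big(g^T(z-x)+\beta m\|g\|^2\big).$$

By (8) and (10),

$$\begin{aligned}S_\beta+a\|e_\beta\|&\le\frac m2\Big[(1-\beta)(Q+\|v\|^2)+2\beta(1-\beta)v^Tg+\tfrac34\beta^2\|g\|^2\Big]\\&=\frac m2\big(Q_\beta+\|v_\beta\|^2\big).\end{aligned}$$

So all these states are certified. Moreover,

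$$Q_\beta=Q-\beta(Q-\|v\|^2)-\beta^2\|v\|^2-\tfrac14\beta^2\|g\|^2\le Q<a^2 .$$

If $\|v_\beta\|=a$ for some $\beta$, Lemma 2 would give $a^2\le Q_\beta$, which is false. Since $\|v\|<a$, continuity gives $\|v_\beta\|<a$ on the whole interval. Lemma 2 at $\beta=t/m$ now yields (9). □

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 1 stops after at most $U$ restarts and at most $33MK^{p_U}$ calls of the base step. For $U=\lceil\log_2\log_2K\rceil$ it makes at most $66MK$ calls. With step* (E)*, or with step* (C) *when $F$ is cocoercive, it is a method in the sense of Definition 1 and makes at most $U$ ascents.*

*Proof* We count the executions of Step 4 for each $j$, using $0\le Q<a^2$.

Suppose that $j<U$ and $m_j>M\tau$. Step 4 is reached only when $Q-\|v\|^2>\eta_jm_{j+1}/m_j$. By Lemma 3, it then lowers $Q$ by at least $\tau\eta_jm_{j+1}/m_j^2$. The number of executions is therefore at most

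$$\frac{2^{j+2}m_j^2}{\tau m_{j+1}}\le2^{j+2}\cdot4^{1-j}MKZ=16\cdot2^{-j}MKZ .$$

If $j=U$ or $m_j=M\tau$, no further restart occurs. Each execution lowers $Q$ by at least $\tau^2\varepsilon^2/(4m_j^2)=16M^2\tau^2a^2/m_j^2$. Their number is at most

$$\frac1{16}\Big(\frac{m_j}{M\tau}\Big)^2\le\frac1{16}\max\{1,K^2Z^{2-2^{U+1}}\}=\frac{KZ}{16}.$$

Including the final call, there are at most $32MKZ+KZ/16+1\le33MKZ$ calls, and $KZ=K^{p_U}$. If $2^U\ge\log_2K$, then $Z\le2$.

For (E) and (C), the iterates are the points at which the base step is called. The first is $x_0$, because the test in Step 2 initially fails. In (E), the point $z$ is a probe. By Lemma 1, an ascent can occur only directly after a restart. □

With step (P), Theorem 1 gives a point with $\|F(z)\|\le\varepsilon$ in $O(1+R/\varepsilon)$ evaluations. The constant depends only on $L$, $c_1$, $c_2$ and the line search parameters. We make no claim about ascents for (P).

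## Lower bound

The hard problems have two parts. The first is a chain of $U+1$ weakly damped rotations, each hidden until the preceding ones are nearly solved. The second is a family of *traps*, each of which can turn one unusually successful step into an ascent. The hidden directions are chosen by the resisting oracle technique of Nemirovsky and Yudin [16], in the chain form used in [17]. Auxiliary symbols in this section are independent of those used above.

### A chain of rotations

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{256}]$ and $0$ on $[\frac1{64},\infty)$. The gradient and Hessian of $y\mapsto\chi(\|y\|^2)$ are bounded in norm by a constant $C_1\ge1$ that does not depend on the dimension. For integers $U\ge0$ and $N\ge1$, put

$$\nu=200\cdot192^U,\quad \Lambda=2+(U+1)\nu,\quad \delta=\frac1{12C_1\Lambda^3},\quad \mu=\frac\delta N,\quad \zeta=6\Lambda^2\mu,$$

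$$r_j=8^{-j},\qquad \omega_j=\delta\mu^{1-2^{j-U-1}}\qquad(0\le j\le U).$$

We assume that $N^{2^{-U-1}}\ge\delta^{-2}$. Then $\mu^{2^{-U-1}}\le\delta^2$, and direct substitution gives

$$\omega_{j-1}^2=\delta\mu\,\omega_j,\qquad \omega_{j-1}\le\delta^2\omega_j,\qquad \mu/\delta\le\omega_j\le\delta\sqrt\mu,\qquad 2\Lambda\zeta N\le1. \tag{11}$$

Regard $H=\mathbb C^{U+1}$ as a real Euclidean space with blocks $z_0,\dots,z_U$. Let $X=\{z:\omega_j|z_j|\le4\text{ for all }j\}$. Define

$$w_j=i\omega_jz_j-r_j,\qquad \gamma_{-1}=1,\qquad \gamma_j(z)=\chi\Big(r_j^{-2}\sum_{l\le j}|w_l|^2\Big)\quad(0\le j<U),$$

$$A^\circ_j(z)=i\omega_jz_j-r_j\gamma_{j-1}(z),\qquad A(z)=A^\circ(z)+\mu z+\sum_{l=1}^Ur_l(\operatorname{Re}z_l)\nabla\gamma_{l-1}(z). \tag{12}$$

Note that $A^\circ_j=w_j$ whenever $\gamma_{j-1}=1$.

**Lemma 4** *For $z,\tilde z\in X$ we have $\|A(z)-A^\circ(z)\|\le r_U/100$ and*

$$0\le(A(z)-A(\tilde z))^T(z-\tilde z)\le2\mu\|z-\tilde z\|^2,\qquad \|A(z)-A(\tilde z)\|^2\le\mu\|z-\tilde z\|^2 .$$

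*Proof* The chain rule gives $\|\nabla\gamma_j\|\le C_1\omega_j/r_j$ and $\|\nabla^2\gamma_j\|\le C_1\omega_j^2/r_j^2$. By (11), on $X$,

$$\|A-A^\circ\|\le4(U+1)\delta+UC_1\delta^2\le r_U/100 .$$

Let $e_l$ be the real unit vector of block $l$. The Jacobian of $A$ is

$$\mu I+\sum_{l=1}^Ur_l(\operatorname{Re}z_l)\nabla^2\gamma_{l-1}+\Big[\operatorname{diag}(i\omega_j)+\sum_{l=1}^Ur_l\big(\nabla\gamma_{l-1}e_l^T-e_l\nabla\gamma_{l-1}^T\big)\Big].$$

The bracket is skew-symmetric, with norm at most $(1+UC_1)\omega_U\le\sqrt\mu/2$. The first sum is symmetric, and on $X$ its norm is at most

$$\sum_{l=1}^U4C_1\frac{r_l}{r_{l-1}^2}\,\frac{\omega_{l-1}^2}{\omega_l}\le C_18^U\delta\mu\le\mu .$$

So the symmetric part of the Jacobian lies between $0$ and $2\mu I$, and the Jacobian has norm at most $2\mu+\sqrt\mu/2\le\sqrt\mu$. Integrating along segments of $X$ completes the proof. □

Let $\bar A$ be the sum of $A$ and the normal cone map of $X$. We use the following standard facts about a continuous monotone map on a nonempty compact convex set [18, Chapter 12]. The operator $\bar A$ is maximal monotone and has a zero $z^*\in X$. For each $\lambda>0$ and $u\in H$ there is a unique $g=G_\lambda(u)$ with $g\in\bar A(u-\lambda g)$. The resolvent $u\mapsto u-\lambda G_\lambda(u)$ is nonexpansive.

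Put $g=G_\lambda(u)$, $z=u-\lambda g$ and $\tilde z=u-\tilde\lambda G_{\tilde\lambda}(u)$. The resolvent with parameter $\tilde\lambda$ maps $z+\tilde\lambda g$ to $z$, so

$$\|z-\tilde z\|\le|\lambda-\tilde\lambda|\,\|g\|. \tag{13}$$

In particular, $G_\lambda(u)$ is continuous in $\lambda$.

**Lemma 5** *Let $\lambda,\tilde\lambda\in[1,\Lambda]$ and $g=G_\lambda(u)$.*

*(a) If $u_j=0$, then $\|g\|\ge2r_j/5$.*

*(b) Let $-1\le j<U$, and let $u_l=0$ for all $l>j$. Then $|g_{j+1}|\le r_{j+1}$, and $g_l=0$ for $l>j+1$. If moreover $j\ge0$ and $g_{j+1}\ne0$, then $\|g\|\le r_j/5$.*

*(c) If $\|g\|\le1$, then $\big|\|G_{\tilde\lambda}(u)\|^2-\|g\|^2\big|\le\zeta$.*

*Proof* Put $z=u-\lambda g\in X$. Then $g_l=A_l(z)+c_lz_l$, where $c_l\ge0$, and $c_l=0$ unless $\omega_l|z_l|=4$. By Lemma 4,

$$|g_l-(c_l+i\omega_l)z_l|\le1.01\,r_l .$$

If $\omega_l|z_l|\ge3$, the component of $g_l$ along $iz_l$ therefore exceeds $1$. Hence

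$$\|g\|\le1\ \Longrightarrow\ \omega_l|z_l|<3\text{ for all }l,\text{ and }g=A(z). \tag{14}$$

If $u_l=0$, then $z_l=-\lambda g_l$. Taking the inner product with $z_l$ gives $|z_l|\le1.01\Lambda r_l$, so $\omega_l|z_l|\le r_l/100$. Hence

$$u_l=0\ \Longrightarrow\ c_l=0\text{ and }|w_l|\ge0.99\,r_l. \tag{15}$$

(a) Suppose that $\|g\|<2r_j/5$. By (14) and Lemma 4, $\|A^\circ(z)\|<r_j/2$. If $l<j$ and $\gamma_{-1}=\dots=\gamma_{l-1}=1$, then

$$|w_0|^2+\dots+|w_l|^2<r_j^2/4\le r_l^2/256,$$

so $\gamma_l=1$. By induction, $\gamma_{j-1}=1$. Thus $|w_j|=|A_j^\circ(z)|<r_j/2$, contradicting (15).

(b) By (15), $\gamma_l$ vanishes near $z$ for $j<l<U$. For $l\le j$, the function $\gamma_l$ depends only on the blocks up to $j$. So the sum in (12) has no component in the blocks $l>j$. In these blocks $z_l=-\lambda g_l$, which gives

$$g_l=-\frac{r_l\gamma_{l-1}(z)}{1+\lambda\mu+i\lambda\omega_l}.$$

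This proves the first assertion.

If $j\ge0$ and $g_{j+1}\ne0$, then $\gamma_j>0$, so $\sum_{l\le j}|w_l|^2<r_j^2/64$. It follows that $\gamma_l=1$ for $l<j$ and $c_l=0$ for $l\le j$. Thus $(g_0,\dots,g_j)$ is within $r_U/100$ of $(w_0,\dots,w_j)$, and

$$\|g\|^2\le(r_j/8+r_j/100)^2+(r_j/8)^2\le r_j^2/25 .$$

(c) Put $\tilde g=G_{\tilde\lambda}(u)$ and $\tilde z=u-\tilde\lambda\tilde g$. By (13) and (14), $\omega_l|\tilde z_l|<3+\delta\Lambda<4$ for all $l$. Hence $g=A(z)$ and $\tilde g=A(\tilde z)$. From $z-\tilde z=\tilde\lambda\tilde g-\lambda g$ we obtain

$$(\tilde\lambda-\lambda)(\|g\|^2-\|\tilde g\|^2)=2(g-\tilde g)^T(z-\tilde z)+(\lambda+\tilde\lambda)\|g-\tilde g\|^2 .$$

By Lemma 4 and (13), the right side lies between $0$ and $(4+2\Lambda)\mu(\lambda-\tilde\lambda)^2$. The claim follows because $(4+2\Lambda)\mu\Lambda\le\zeta$. □

### Traps

A *trap* is a pair $(h,Y)$, where $Y\ge0$ and $h:\mathbb R\to[0,\infty)$ is convex, nonincreasing and continuously differentiable, with $2Y|h'|\le\nu$. The trap $(0,0)$ is called *idle*. Given traps $(h_j,Y_j)$ for $0\le j\le U$ and a point $(u,\xi)\in H\times\mathbb R^{U+1}$, consider the system

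$$g=G_\lambda(u),\qquad y_j=P_{[0,Y_j]}\big(\xi_j+h_j(\|g\|^2)\big),\qquad \lambda=\Lambda+2\sum_{j=0}^Uy_jh_j'(\|g\|^2), \tag{16}$$

where $P_{[0,Y]}$ is the projection onto $[0,Y]$. The last expression in (16) always lies in $[2,\Lambda]$.

**Lemma 6** *System* (16) *has a solution, and $\Phi(u,\xi)=(g,y)$ is uniquely determined. The map $\Phi$ satisfies* (2) *with $L=1$ and vanishes at $(z^*,-h_0(0),\dots,-h_U(0))$.*

*Proof* Substituting the first two equations into the third gives a continuous map of $[2,\Lambda]$ into itself. It has a fixed point, so a solution exists.

Take solutions at $(u,\xi)$ and $(\tilde u,\tilde\xi)$, and write $s=\|g\|^2$ and $\tilde s=\|\tilde g\|^2$. Convexity gives $h_j(\tilde s)\ge h_j(s)+h_j'(s)(\tilde s-s)$, where $\tilde s-s=\|g-\tilde g\|^2-2g^T(g-\tilde g)$. Multiplying by $y_j$, we get

$$2y_jh_j'(s)\,g^T(g-\tilde g)\ge y_j\big(h_j(s)-h_j(\tilde s)\big)-\tfrac\nu2\|g-\tilde g\|^2 .$$

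Add the same inequality with the two solutions interchanged, and sum over $j$. Together with the monotonicity of $\bar A$, this yields

$$(g-\tilde g)^T(u-\tilde u)\ge(g-\tilde g)^T(\lambda g-\tilde\lambda\tilde g)\ge2\|g-\tilde g\|^2+\sum_j(y_j-\tilde y_j)\big(h_j(s)-h_j(\tilde s)\big).$$

Projections are firmly nonexpansive, so

$$(y_j-\tilde y_j)\big(\xi_j-\tilde\xi_j+h_j(s)-h_j(\tilde s)\big)\ge(y_j-\tilde y_j)^2 .$$

The last two displays give (2), which also implies uniqueness. At the stated point, $g=0$, $y=0$ and $\lambda=\Lambda$ solve (16). □

**Lemma 7** *Suppose that trap $j$ is idle, $\xi_j=0$ and $\Phi(u,\xi)=(g,y)$. Let $b\ge0$ and $\theta\le1$ satisfy*

$$\|g\|^2\le\theta-d,\qquad\text{where } d=8(2\Lambda\zeta+b)/\nu. \tag{17}$$

*Then trap $j$ can be replaced by one with $Y_j^2=2\Lambda\zeta+b$ and $h_j(0)\le\mu^{-1/2}$, in such a way that the new map $\tilde\Phi$ has the following properties.*

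*(a) $\|\tilde\Phi(u,\xi)\|^2>\|\Phi(u,\xi)\|^2+b$.*

*(b) $\tilde\Phi=\Phi$ at every point whose $j$th trap coordinate is zero and at which the $H$-component of $\Phi$ has squared norm at least $\theta$.*

*Proof* Let $\varphi(s)$ equal $0$ for $s\le0$, $s^2/d$ for $0\le s\le d/2$, and $s-d/4$ for $s\ge d/2$. Set

$$h_j(s)=\sqrt{2\nu/d}\;\varphi(\theta-s),\qquad Y_j=\sqrt{\nu d/8}.$$

This is a trap because $\varphi$ is convex and $0\le\varphi'\le1$. Since $d\ge16\zeta$, we have $h_j(0)\le\sqrt{\nu/(8\zeta)}\le\mu^{-1/2}$. At the points described in (b), the old solution of (16) is still a solution. This proves (b).

Let $\tilde\Phi(u,\xi)=(\tilde g,\tilde y)$. By Lemma 5(c), $\|\tilde g\|^2$ differs from $\|g\|^2$ by at most $\zeta\le d/2$. Hence $h_j(\|\tilde g\|^2)\ge\sqrt{2\nu/d}\cdot d/4=Y_j$, so $\tilde y_j=Y_j$, whereas $y_j=0$. For $l\ne j$,

$$|\tilde y_l^2-y_l^2|\le2Y_l\,\zeta\sup|h_l'|\le\nu\zeta .$$

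The squared norm therefore increases by at least $Y_j^2-(1+U\nu)\zeta>b$. □

### The complexity bounds

**Theorem 2** *There is an absolute constant $C\ge2$ with the following property. Let $U\ge0$, $N^{2^{-U-1}}\ge C^{U+1}$ and $n\ge N+3(U+1)$. For every method in the sense of Definition 1, there is a map $F:\mathbb R^n\to\mathbb R^n$ satisfying* (2) *and Assumption 1 such that the first $N+1$ evaluations either contain more than $U$ ascents or all satisfy*

$$\|F(x)\|>C^{-(U+1)}\,LR\,N^{-1/p_U}. \tag{18}$$

*Proof* Since $\Lambda\le404^{U+1}$, we can choose $C$ so that $C^{U+1}\ge\delta^{-3}$ for every $U$. The standing assumption on $N$ then holds. We first treat the case $x_0=0$, $L=1$ and $R=R_0:=6/\omega_0$.

*The construction.* The map will be $F(x)=V\Phi(V^Tx)$, where $V$ has $3(U+1)$ orthonormal columns, two for each block of $H$ and one for each trap. Initially all traps are idle and no column is fixed.

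Let $x^0,\dots,x^N$ be the evaluation points. At $x^k$, compute the coordinates $(u^k,\xi^k)$ from the fixed columns, and take all other coordinates to be zero. The answer is $V(g^k,y^k)$, where $(g^k,y^k)=\Phi(u^k,\xi^k)$. The columns of a block are fixed when that block of an answer is first nonzero. The column of a trap is fixed when the trap is set by the rule below. New columns are chosen orthogonal to the earlier columns and to $x^0,\dots,x^k$, which the dimension permits. Any columns left at the end are fixed in the same way. Thus $(u^k,\xi^k)=V^Tx^k$ for all $k$.

Put $\theta_k=\min_{l\le k}\|g^l\|^2$. Lemma 5(b) with $j=-1$ gives $\theta_0\le1$. Let $T_{-1}=0$. For $0\le j\le U$, let $T_j$ be the first $k$ with $\|g^k\|\le r_j/5$, or $\infty$ if there is none. *Phase $j$* consists of the evaluations with $T_{j-1}<k\le T_j$, and it is *completed* if $T_j\le N$. The phase of an evaluation is determined by the earlier answers.

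Traps are set as follows. Suppose that $x^k$ is an iterate in phase $j$ and that this phase has had no ascent so far. Compute $(g,y)=\Phi(u^k,\xi^k)$ with the current traps. Let $b$ be the squared residual of the preceding iterate minus $\|(g,y)\|^2$. If $b\ge0$ and (17) holds with $\theta=\theta_{k-1}$, set trap $j$ as in Lemma 7 before answering.

By Lemma 7, this makes $x^k$ an ascent and changes no earlier answer. So trap $j$ is set at most once, and only in phase $j$. All answers agree with the final map $F$.

By Lemma 6, $F$ satisfies (2) with $L=1$. By (11), it has a zero of norm at most

$$\|z^*\|+\sqrt{(U+1)/\mu}\le5/\omega_0+1/\omega_0=R_0 .$$

*Step 1: each completed phase lowers $\theta$ substantially.* By Lemma 5(b), blocks are fixed in increasing order, at most one per evaluation. A block $j\ge1$ can be fixed only at an evaluation with $\|g^k\|\le r_{j-1}/5$. Thus $u^k_j=0$ for all $k\le T_{j-1}$, and this also holds for $j=0$. Lemma 5(a) gives $\|g^k\|\ge2r_j/5$ for these $k$. If phase $j$ is completed, it is therefore nonempty, and

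$$\theta_{T_{j-1}}-\theta_{T_j}\ge3r_j^2/25. \tag{19}$$

*Step 2: probes gain little.* Let $x^k=x^l-\alpha F(x^l)$ be a probe, with $0\le\alpha\le1$. Then $u^k=u^l-\alpha g^l$, and $g^l=G_\lambda(u^l)$ for some $\lambda\in[2,\Lambda]$. Since $u^k-(\lambda-\alpha)g^l=u^l-\lambda g^l$, we have $g^l=G_{\lambda-\alpha}(u^k)$. Lemma 5(c) at $u^k$ now shows that

$$\|g^k\|\le1\ \Longrightarrow\ \|g^l\|^2\le\|g^k\|^2+\zeta. \tag{20}$$

In particular, a probe lowers $\theta$ by at most $\zeta$.

*Step 3: each phase starts with a bounded residual.* Suppose that $T_{j-1}\le N$, and let $q_j$ be the squared residual of the last iterate with index at most $T_{j-1}$. The $H$-component of its answer has norm at most $1$. For $j=0$ this is $\theta_0\le1$, and for $j\ge1$ it follows from the definition of $T_{j-1}$ and (20). Only traps $l<j$ can have been set by then, so

$$q_j\le B_j:=1+\sum_{l<j}Y_l^2 .$$

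If trap $j$ is set, no earlier ascent has occurred in phase $j$. Hence $b\le q_j$ and $Y_j^2\le1+B_j$. It follows that $B_{j+1}\le3B_j$, and so $q_j\le3^j$.

*Step 4: each completed phase contains an ascent.* Suppose that phase $j$ is completed without one. Then trap $j$ is never set. The numbers $b$ at the iterates of this phase are nonnegative, and they telescope to a sum of at most $q_j$. Since (17) fails at each of these iterates, each lowers $\theta$ by less than $8(2\Lambda\zeta+b)/\nu$. Each probe lowers $\theta$ by at most $\zeta\le16\Lambda\zeta/\nu$. By (11) and Step 3,

$$\theta_{T_{j-1}}-\theta_{T_j}\le\frac{8(2\Lambda\zeta N+3^U)}\nu\le\frac{16\cdot3^U}{\nu}=\frac{2r_U^2}{25}.$$

This contradicts (19).

If there are at most $U$ ascents, the $U+1$ phases cannot all be completed. Hence $T_U=\infty$, and $\|F(x^k)\|\ge\|g^k\|>r_U/5$ for every $k\le N$.

For general $x_0$, $L$ and $R$, carry out the same construction for the rescaled map $x\mapsto(LR/R_0)\,F(R_0(x-x_0)/R)$. This rescaling preserves ascents and admissible probes. The residual bound becomes $LR\,\omega_0r_U/30\ge\delta^3LR\,N^{-1/p_U}$, which proves (18). □

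**Theorem 3** *There are absolute constants $C,C',C''$ such that the following statements hold.*

*(a) For each $U\ge0$ and all sufficiently large $\kappa$,*

$$C^{-2(U+1)}\kappa^{p_U}\le N_U(\kappa)\le C'\kappa^{p_U}.$$

*The upper bound holds for all $\kappa\ge1$.*

*(b) Fix $B\ge2C'$. For all sufficiently large $\kappa$, the least $U$ with $N_U(\kappa)\le B\kappa$ satisfies*

$$\log_2\log_2\kappa-\log_2\log_2\log_2\kappa-C''\le U\le\lceil\log_2\log_2\kappa\rceil .$$

*Both statements remain true if $F$ is required to satisfy* (2) *and probes are forbidden.*

*Proof* For the upper bounds, apply Theorem 1 with step (E), or with step (C) in the cocoercive case. Here $K\le160\kappa$, $M\le\frac54$ and $p_U\le2$, and each call uses at most two evaluations. If $U=\lceil\log_2\log_2\kappa\rceil$, then $\kappa^{p_U}\le2\kappa$.

For the lower bounds, regard a method that has reached the tolerance as repeating its last iterate. This creates no further ascent. The maps in Theorem 2 are cocoercive, so that theorem covers both settings.

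For (a), take $N=\lfloor(\kappa/C^{U+1})^{p_U}\rfloor$. When $\kappa$ is large, Theorem 2 applies and the right side of (18) is at least $\varepsilon$. Thus $N_U(\kappa)>N+1\ge C^{-2(U+1)}\kappa^{p_U}$.

For (b), we may assume that $C'\ge1$. Put $\ell=\log_2\kappa$, $D=\ell^{\log_2C}$ and $N=\lceil B\kappa\rceil$. Let $U$ be the largest integer with

$$2^{U+1}\le\frac{\ell}{2\log_2C\,\log_2\ell}.$$

For large $\kappa$ we have $U\ge0$, $C^{U+1}\le D$ and $N^{2^{-U-1}}\ge D^2$. So Theorem 2 applies, and the right side of (18) is at least $D\kappa\varepsilon/N$. This exceeds $\varepsilon$ once $D>2B$, and then $N_U(\kappa)>B\kappa$. Since $N_U(\kappa)$ is nonincreasing in $U$, the lower bound follows. □

## Conclusion

For the deterministic methods of Definition 1, in unrestricted dimension, the number of permitted ascents determines the complexity exponent of Lipschitz monotone equations. Without ascents, no such method improves on the order $\kappa^2$ of the extragradient method. One ascent lowers the order to $\kappa^{4/3}$, and $(1+o(1))\log_2\log_2\kappa$ ascents are necessary and sufficient for the optimal order $\kappa$. Restarts near a running average attain these bounds. They also give complexity $O(1/\varepsilon)$ to the conjugate gradient projection methods covered by (P).

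Algorithm 1 requires $R$ and the constants in (7). The lower bound does not cover randomized methods, and it covers trial points other than probes only when they are counted as iterates. It remains open how the exponents change if line search trials along arbitrary directions are exempt from the residual test.

## References

1. Solodov, M. V., Svaiter, B. F.: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369. Kluwer (1998)
2. Koorapetse, M., Kaelo, P.: Self adaptive spectral conjugate gradient method for solving nonlinear monotone equations. J. Egypt. Math. Soc. **28** (2020)
3. Korpelevich, G. M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
4. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: Proc. AISTATS (2022)
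5. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Proc. COLT (2020)
6. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
7. Yoon, T., Ryu, E. K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: Proc. ICML (2021)
8. Yoon, T., Kim, J., Suh, J. J., Ryu, E. K.: Optimal acceleration for minimax and fixed-point problems is not unique. In: Proc. ICML (2024). arXiv:2404.13228
9. Park, J., Ryu, E. K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)
10. Jia, Z., Shehu, Y., Yao, Y.: Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643 (2026)
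11. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. **201**, 133–184 (2023)
12. Fercoq, O.: Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041 (2022)
13. Burachik, R. S., Sagastizábal, C. A., Svaiter, B. F.: $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer (1998)
14. Monteiro, R. D. C., Svaiter, B. F.: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755–2787 (2010)
15. Perchet, V., Rigollet, P., Chassang, S., Snowberg, E.: Batched bandit problems. Ann. Statist. **44**, 660–681 (2016)
16. Nemirovsky, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
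17. Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
18. Rockafellar, R. T., Wets, R. J.-B.: Variational Analysis. Springer (1998)
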